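# The Limits of Gossiping Recommendations in Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ agents who play a $K$-armed bandit and tell each other only which arm they currently recommend. We determine how fast the probability of a wrong recommendation can decay. Sharing samples multiplies the error exponent of a single agent by $N$. We show that recommendations do the same, up to a constant factor, until they reach a ceiling: the exponent of one agent comparing the two best arms. For Gaussian rewards with gap $\Delta$ the ceiling is $\Delta^2/8$, and a gossip algorithm attains it on every instance once $N\ge K$. A protocol that exceeds it on one instance must, on another instance, settle on a wrong arm forever with positive probability. The optimal worst-case exponent is of order $\Delta^2/(K/N+2)$.

We then allow the agents to have different reward distributions with a common best arm, and prove a dictatorship theorem. Every protocol whose errors decay exponentially on all instances assigns each comparison between two arms to a fixed agent. The group's exponent never exceeds that agent's, however discerning the others are.

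## 1 Introduction

The Gossiping Insert-Eliminate (GosInE) algorithm of Chawla, Sankararaman, Ganesh and Shakkottai [1], building on [2], lets agents in a Multi Armed Bandit (MAB) collaborate by exchanging recommendations in place of samples. Each agent then performs as if it faced only $\lceil K/N\rceil+2$ arms. Newton, Ganesh and Reeve [3] showed that a variant matches the total asymptotic regret of agents who share everything. These results suggest that recommendations might be a complete substitute for samples. In this paper, we identify what they can and cannot replace, by studying the reliability of the recommendations themselves.

**Model Overview** - In each time slot, every agent plays an arm and names the arm it recommends. Agents learn nothing about one another except these recommendations. We measure the exponential rate at which the probability of a sub-optimal recommendation decays.

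**Model Motivations** - Restricting messages to arm-IDs does not by itself separate recommendations from samples, since a sequence of IDs can spell out an empirical mean. What distinguishes a recommendation is that it should be good advice. We capture this by scoring every recommendation. Agents may still use any code they like, but naming a sub-optimal arm counts as an error whatever its purpose. This is the natural criterion when recommendations are acted on as they are issued, as with restaurant tips among friends. It also governs how soon the agents stop changing their advice, which is the central quantity in the analysis of [1].

**Key Contributions:**

**1. Recommendations divide the search** - Any single-agent algorithm can be turned into a recommendation protocol whose exponent is of order $N$ times larger, up to the exponent of a two-armed comparison (Theorem 2). With $N\ge K$, a simpler algorithm makes all agents as reliable as one agent who has been told the two best arms and alternates between them (Theorem 1). Both algorithms work on any strongly connected network with $\omega(\log t)$ communication rounds.

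**2. Recommendations do not pool the evidence** - No consistent protocol exceeds the two-armed Chernoff exponent on any instance, for any number of agents and any amount of communication (Theorem 3). Hence Theorem 1 is exactly optimal on every Gaussian instance when $N\ge K$. For all $N$ and $K$, we obtain the achievable exponents up to a universal constant (Corollary 6).

**3. Recommendations do not find the expert** - When agents share only the identity of the best arm, each comparison has a fixed judge whose own gap bounds the exponent of the whole group (Theorem 5). In a symmetric protocol, the bound is set by the least discerning agent.

Ceilings that do not depend on $N$ were discovered in the theory of social learning, for passive signals and finitely many states [4, 5, 6]. Section 7 compares our results with those.

## 2 Problem Setup

**Arms of the MAB** - There are $K\ge2$ arms with mean vector $\mu\in(0,1)^K$ and a unique best arm. Rewards are independent, and are either all Bernoulli or all Gaussian with unit variance. Let $\Theta_a$ be the convex set of mean vectors whose unique best arm is $a$. Unless stated otherwise, all agents face the same $\mu$. For the analysis only, we order the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and write $\Delta=\mu_1-\mu_2$.

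**Agent Actions** - In slot $t$, agent $i$ plays an arm, observes its reward, and names a recommendation $J_t^{(i)}\in[K]$. It may then hear the current recommendations of other agents. Its decisions depend on its own history, the recommendations it has heard, private randomness and shared randomness. We call such a system a *protocol*. GosInE is a protocol, in which $J_t^{(i)}$ is the most played arm of the last completed phase.

**Network among Agents** - Our lower bounds allow every agent to hear every recommendation in every slot. They therefore cover all the gossip matrices and budgets of [1]. Our algorithms use the much sparser communication of Section 3.1.

**Performance Metric** - Define
$$
e_t(\mu)=\mathbb P_\mu\big[\text{some agent recommends a sub-optimal arm in slot }t\big],\qquad
E(\mu)=\liminf_{t\to\infty}\frac{-\ln e_t(\mu)}{t}.
$$
The expected simple regret, averaged or maximized over the agents, has the same exponent. A protocol is *consistent* if $e_t(\mu)\to0$ on every instance. It is *exponentially consistent* if $E(\mu)>0$ on every instance.

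**Two-Armed Benchmarks** - For means $x>y$, let
$$
\underline D(x,y)=\min_{z\in[y,x]}\frac{\mathrm{KL}(z,x)+\mathrm{KL}(z,y)}2,\qquad
\overline D(x,y)=\min_{z\in[y,x]}\max\{\mathrm{KL}(z,x),\mathrm{KL}(z,y)\}.
$$
These are the Bhattacharyya distance and the Chernoff information. One agent alternating between two arms has exponent $\underline D$. We always have $\underline D\le\overline D\le2\underline D$, and for Gaussian rewards
$$
\underline D(x,y)=\overline D(x,y)=(x-y)^2/8 .
$$

## 3 Gossiping Challenge Algorithm

### 3.1 Model Assumptions

**(A.1)** The agents form a strongly connected directed graph. Communication rounds occur in slots $A_1<A_2<\cdots$. In each round, every agent hears one neighbor, taking its neighbors in cyclic order.

**(A.2)** $A_{j+1}/A_j\to1$.

Assumption A.2 holds for the polynomial schedules of [1], and allows the number of rounds to grow only slightly faster than $\log t$. Section 6 explains why contacts are cyclic.

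### 3.2 Description

The algorithm runs in phases $e=1,2,\dots$, and phase $e$ starts in slot $t_e$. In each phase, the agents first sample while recommending a common *incumbent* $c_e$. They then run a challenge that determines $c_{e+1}$. The first incumbent is arbitrary.

**Parameters** - With $A_0=0$, let
$$
\gamma(t)=\max\{A_{j+1}-A_j:A_j\le4t\},\qquad L_e=\big\lceil (t_e/\gamma(t_e))^{1/4}\big\rceil .
$$
Let $\mathrm{clip}$ denote projection onto $[0,1]$. In phase $e$, the *level* of a sum $S$ of $n$ rewards is $\lfloor L_e\,\mathrm{clip}(S/n)\rfloor$.

**The challenge** - Some agents hold a *bid* $(k,g)$, consisting of an arm $k\ne c_e$ and a level $g$. Higher bids are announced sooner. The challenge has steps $g=L_e,L_e-1,\dots,0$, each lasting $N^2$ rounds.

1. At the start of step $g$, an agent that still recommends $c_e$ and holds a bid $(k,g)$ switches to $k$.
2. Arms are ranked by ID, except that $c_e$ is last. After each round, an agent switches to the arm it has heard if that arm ranks before its own.

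Rewards obtained during a challenge are ignored. Every edge is used in any $N$ consecutive rounds, so the first-ranked arm in circulation reaches everyone within a step.

If there is no bid, everyone recommends $c_e$ throughout and $c_{e+1}=c_e$. Otherwise everyone ends with the same arm $c_{e+1}\ne c_e$, which was bid at the highest level. Each agent also learns this level, from the step in which it first switched.

**Sticky sets** - As in [1], the arms are partitioned among the agents into sticky sets of size at most $m=\lceil K/N\rceil$.

**Algorithm 1 (Gossiping Challenge, at agent $i$ in phase $e$).**

1. Play $\lceil\sqrt{t_e\gamma(t_e)}\rceil$ blocks of $m+1$ slots. In each block, play every sticky arm once and make one separate play of $c_e$. Ignore any spare slots. Let $n_e$ be the total number of blocks so far.
2. For each sticky arm $k$, let $S_k(e)$ be the sum of its $n_e$ sticky rewards.
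3. Suppose the incumbent last won a challenge in phase $s$, at level $g$. Set
$$
R_i(e)=n_s\,g/L_s+(\text{sum of the rewards of the separate plays in phases }s+1,\dots,e).
$$
If the incumbent has never changed, take $s=0$ and omit the first term.
4. Among the sticky arms $k\ne c_e$ with $S_k(e)>R_i(e)$, if there are any, bid the one with the largest sum, at the level of that sum. Run the challenge.

### 3.3 Reliability Guarantee

**Theorem 1.** *Under A.1 and A.2, Algorithm 1 satisfies, on every instance,*
$$
E(\mu)\ \ge\ \frac{2\,\underline D(\mu_1,\mu_2)}{\lceil K/N\rceil+1}.
$$
*For Gaussian rewards and $N\ge K$, the right side is $\Delta^2/8$.*

### 3.4 Proof Sketch

When the incumbent changes, most agents have few samples of the new one. Starting the comparison afresh would lose part of the exponent. The timing of the winning bid avoids this, since it tells everyone the winner's empirical mean. Every decision therefore compares two sums of $n_e$ rewards, regardless of past changes. The proof is in Appendix A.

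## 4 Scout-and-Challenge Algorithm

Algorithm 1 spends as much time on poor arms as on close competitors. Our second algorithm inherits the adaptivity of any single-agent algorithm, which we call the *scout*. It needs no agent IDs. Fix $\varepsilon\in(0,1]$.

**Algorithm 2 (Scout-and-Challenge, at agent $i$ in phase $e$).**

1. Continue a private copy of the scout for $\lceil\varepsilon t_e\rceil$ slots. The copy sees only its own rewards. Call its recommendation the *candidate*.
2. Play the candidate and the incumbent $\lceil\varepsilon^2t_e/2\rceil$ times each.
3. If they differ and the candidate has the larger sum in step 2, bid the candidate at the level of that sum. Run the challenge.

**Theorem 2.** *Suppose the scout has exponent $E_1(\mu)$, and let $\kappa=1+\varepsilon+\varepsilon^2$. Under A.1 and A.2, Algorithm 2 satisfies, on every instance,*
$$
E(\mu)\ \ge\ \min\Big\{\underbrace{\frac{N\,E_1(\mu)}{(1+\varepsilon)\kappa}}_{\text{search}},\ \underbrace{\frac{\varepsilon^2}{\kappa^2}\,\underline D(\mu_1,\mu_2)}_{\text{comparison}}\Big\}.
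$$

### 4.1 Proof Sketch

The best arm goes unproposed only if all $N$ independent scouts fail, which multiplies the exponent by $N$. A single scout fails far more often. Step 2 keeps these failures private, because a candidate is announced only after it beats the incumbent. The proof is in Appendix A.

## 5 Lower Bounds

### 5.1 Agents with a Common Instance

**Theorem 3.** *Suppose a protocol, with any number of agents, has $E(\mu)>\overline D(\mu_1,\mu_2)$ on some instance $\mu$. Then there is another instance on which, with positive probability, all agents recommend the same sub-optimal arm from some time onwards. Consequently, every consistent protocol satisfies*
$$
E(\mu)\le\overline D(\mu_1,\mu_2)\quad\text{on every instance.}
$$

The probability of this permanent error need not be minute.

**Proposition 4.** *Let rewards be Gaussian. Suppose $e_t(\mu)\le Me^{-st\Delta^2}$ for all $t$, where $M\ge1$ and $2\le s\le\Delta^{-2}$. Let $\nu$ be $\mu$ with its two largest means exchanged. Under $\nu$, all agents eventually recommend arm $1$ forever with probability at least*
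$$
\tfrac14\big(16MN/\Delta^2\big)^{-5N/s}.
$$

Thus an exponent proportional to $N\Delta^2$ forces a permanent wrong consensus with inverse polynomial probability. Both results are proved in Appendix B.

### 5.2 Agents with Different Tastes

Recommendations remain meaningful when rewards are subjective. Let agent $i$ have its own mean vector $\mu^{(i)}$, and assume only that the best arm is common. The instances are then $\boldsymbol\mu\in\bigcup_a\Theta_a^N$.

Some agents may now have much larger gaps than others. One might expect the group to identify these experts and defer to them. Indeed, the agents can encode any fixed amount of data in their early recommendations without affecting the exponent. Nevertheless, the following holds.

**Theorem 5.** *(i) Suppose a protocol is exponentially consistent on $\bigcup_a\Theta_a^N$. Then every ordered pair of distinct arms $(a,b)$ has a judge $i(a,b)\in[N]$, depending only on the protocol, such that for every $a$ and every $\boldsymbol\mu\in\Theta_a^N$,*
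$$
E(\boldsymbol\mu)\ \le\ \min_{b\ne a}\ \overline D\big(\mu_a^{(i(a,b))},\,\mu_b^{(i(a,b))}\big). \tag{1}
$$

*(ii) Conversely, assign distinct agents $i(a,b)=i(b,a)$ to the unordered pairs of arms. Under A.1 and A.2, some protocol has exponent at least the right side of (1) with $\underline D$ in place of $\overline D$. For Gaussian rewards, it meets (1) with equality on every instance.*

The proof is in Appendix C. Part (i) uses positivity of the exponent on every instance, and we make no claim for protocols that give this up on some instances.

### 5.3 Proof Sketch

If errors are summable, some infinite record of recommendations that ends in consensus has positive probability. Along this record the agents evolve independently, so any dissent must rest on one agent's rewards. If false dissent is too rare, an agent may also stay silent forever on an instance where the consensus is wrong. This gives Theorem 3.

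For Theorem 5, consider the set of tastes for which a given agent can follow the record forever. We show that this set is both open and closed in $\Theta_a$, so it is all of $\Theta_a$. An arrangement that becomes permanent on one instance therefore does so, with positive probability, on every instance with the same best arm. Within that arrangement, some agent must be certain to object when $b$ is best. That agent is the judge.

## 6 Insights

The proofs for this section are in Appendix D.

**1. The value of recommendations** - Our results describe all achievable exponents, instance by instance, up to a universal constant.

**Corollary 6.** *For every consistent protocol, there is a single-agent algorithm with exponent $E_1$ such that $E(\mu)\le\min\{NE_1(\mu),\overline D(\mu_1,\mu_2)\}$ for all $\mu$. Conversely, under A.1 and A.2, every single-agent algorithm yields a protocol with $E(\mu)\ge\frac19\min\{NE_1(\mu),\underline D(\mu_1,\mu_2)\}$ for all $\mu$.*

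**2. The $K/N+2$ law** - Fix a network and schedule satisfying A.1 and A.2. For Gaussian rewards, let $v(N,K)$ be the supremum over protocols of $\inf_\mu E(\mu)/\Delta^2$.

**Corollary 7.** *With $x=(K-1)/N$,*
$$
\frac1{4(x+2)}\ \le\ v(N,K)\ \le\ \min\Big\{\frac18,\frac1{2x}\Big\}\ \le\ \frac3{4(x+2)} .
$$
*Moreover, $v(N,K)=1/8$ for $N\ge K$, and $v(N,K)/(N\,v(1,K))\to1$ as $K/N\to\infty$.*

Agents who share samples achieve $N\,v(1,K)$. So in the worst case, recommendations lose a vanishing fraction of the exponent when $K\gg N$, and a factor of order $N/K$ when $N\gg K$. With two Gaussian arms, no number of agents improves on a single agent.

**3. Symmetric protocols follow the weakest agent** - Call a protocol *symmetric* if any agent can be mapped to any other by a relabeling that leaves the protocol unchanged. Identical agents gossiping uniformly on a ring or a complete graph are examples.

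**Corollary 8.** *A symmetric protocol satisfying the hypothesis of Theorem 5(i) has $E(\boldsymbol\mu)\le\min_i\min_{b\ne a}\overline D(\mu^{(i)}_a,\mu^{(i)}_b)$ on $\Theta_a^N$.*

For two Gaussian arms, this is the exponent obtained with no communication. Even without symmetry, the loss against sharing samples is unbounded. Two agents with gaps $\Delta^{(1)}$ and $\Delta^{(2)}$ who add their samples obtain $(\Delta^{(1)}+\Delta^{(2)})^2/16$, whereas (1) vanishes with the judge's gap.

**4. The communication assumptions** - The benefit of collaboration disappears if rounds are much sparser, or if a sublinear number of contacts is drawn at random.

**Proposition 9.** *Let rewards be Gaussian and the rounds be fixed in advance. If there are $o(\log t)$ rounds by time $t$, every protocol has $\inf_\mu E(\mu)/\Delta^2\le1/(2(K-1))$. If there are $o(t)$ rounds and contacts are independent and uniform, the infimum is at most $1/(K-1)$.*

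## 7 Related Work

Gossip of arm recommendations was developed in [1, 2, 3] for cumulative regret, and our sticky sets come from [1]. Our lower bounds concern the reliability of recommendations, so they are compatible with the regret optimality in [3].

The closest lower bounds come from social learning. Harel, Mossel, Strack and Tamuz [4] showed that myopic Bayesian agents who observe each other's actions learn at a rate bounded independently of their number. Huang, Strack and Tamuz [5] extended this to equilibria on networks. Brandl [6] proved such a bound for the slowest agent under arbitrary strategies, and showed that coordinated groups can still beat an isolated agent. The mechanism of a persistent wrong consensus is theirs, and Theorem 3 is a bandit counterpart of Brandl's bound.

Those models have passive signals and finitely many states. Choosing arms creates the division between search and comparison, and calls for the algorithms of Sections 3 and 4. Theorem 5 rests on the connectedness of the set of instances, which a finite state space lacks.

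For one agent and two arms, the Chernoff bound is due to Kaufmann, Cappé and Garivier [7]. With more arms, fixed-budget identification has in general no algorithm that is optimal on all instances [8, 9]. Theorems 1 and 3 show that $N\ge K$ agents exchanging recommendations on Gaussian arms do have one. Collaborative identification [10, 11, 12] counts rounds or bits and does not score the messages, so our ceiling does not arise there.

Announcing higher bids sooner is the Dutch auction. Watching a leader through local tests is familiar from distributed monitoring [13]. The factorization in Lemma 12 is the rectangle property of communication protocols.

## 8 Conclusions

Recommendations let agents divide the search for the best arm, but leave each comparison only as reliable as one agent can make it. When tastes differ, that agent cannot depend on the instance. For Gaussian rewards we found the exact exponent when $N\ge K$, and the exact worst-case speedup as $K/N\to\infty$. The best constant between these regimes remains open, as does the factor of at most two between our bounds for Bernoulli rewards when $N\ge K$.

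## Appendix A: Proofs of Theorems 1 and 2

### A.1 Intermediate Results

By A.2, $\gamma(t)=o(t)$, so $L_e\to\infty$. In both algorithms, the challenge of phase $e$ starts by slot $(3+o(1))t_e$. For large $e$, its length is therefore at most
$$
(L_e+1)N^2\gamma(t_e)=o\big(\sqrt{t_e\gamma(t_e)}\big). \tag{2}
$$
Any bid changes the incumbent. Hence, if $c_e=c_{e+1}=1$, everyone recommends arm 1 throughout phase $e$. For $t$ in phase $e$, this gives
$$
e_t(\mu)\le\mathbb P[c_e\ne1]+\mathbb P[c_{e+1}\ne1]. \tag{3}
$$

Let $X_1,\dots,X_n$ be independent rewards of arm $k$, and let $0\le u\le n$ be deterministic. An *$n$-estimate of arm $k$* is a variable of the form
$$
u\cdot\mathrm{clip}\Big(\frac{X_1+\dots+X_u}{u}\Big)+X_{u+1}+\dots+X_n ,
$$
where the first term is zero if $u=0$. Write $\underline D=\underline D(\mu_1,\mu_2)$.

**Lemma 10.** *There is $\lambda>0$, depending only on $\mu$, with the following property. If $U$ and $V$ are independent $n$-estimates of arm $1$ and of an arm $k\ne1$, then for all $\rho\ge0$,*
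$$
\mathbb P[U\le V+\rho]\le4\exp(\lambda\rho-2n\underline D).
$$

*Proof.* Let $\psi$ be the log-partition function of the reward family, and let $\theta_1>\theta_2$ be the natural parameters of arms 1 and 2. Put $\lambda=(\theta_1-\theta_2)/2$ and $\bar\theta=(\theta_1+\theta_2)/2$. If $\bar z$ is the mean corresponding to $\bar\theta$, then
$$
\tfrac12\big(\mathrm{KL}(z,\mu_1)+\mathrm{KL}(z,\mu_2)\big)=\tfrac12\big(\psi(\theta_1)+\psi(\theta_2)\big)-\psi(\bar\theta)+\mathrm{KL}(z,\bar z).
$$
Let $X$ and $Y$ be rewards of arms 1 and $k$. Since $\mu_k\le\mu_2$, we get
$$
\mathbb E[e^{-\lambda X}]\,\mathbb E[e^{\lambda Y}]\le e^{2\psi(\bar\theta)-\psi(\theta_1)-\psi(\theta_2)}=e^{-2\underline D}.
$$
As $\mathrm{clip}(z)\ge\min\{z,\mu_1\}$, the variable $U$ is at least the smaller of $\sum_{j\le n}X_j$ and $u\mu_1+\sum_{j>u}X_j$. Jensen's inequality then gives $\mathbb E[e^{-\lambda U}]\le2\,\mathbb E[e^{-\lambda X}]^n$. Likewise, $\mathrm{clip}(z)\le\max\{z,\mu_k\}$ gives $\mathbb E[e^{\lambda V}]\le2\,\mathbb E[e^{\lambda Y}]^n$. Markov's inequality completes the proof. ∎

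### A.2 Proof of Theorem 1

By (2), $t_{e+1}/t_e\to1$ and $n_e\sim t_e/(m+1)$. Set $n_0=0$ and $\rho_e=\max_{1\le s\le e}n_s/L_s$. Since $L_s\to\infty$, we have $\rho_e=o(n_e)$.

Let $Y_{i,k,n}$ be the reward agent $i$ would receive in its separate play of block $n$ if the incumbent were $k$. Draw these and all sticky rewards independently in advance. For $0\le s\le e$, put
$$
W_{i,k,s}=n_s\,\mathrm{clip}\big(S_k(s)/n_s\big)+\sum_{n_s<n\le n_e}Y_{i,k,n}.
$$
The variables $S_k(e)$ and $W_{i,k,s}$ are $n_e$-estimates of arm $k$. Let $G$ be the event that each of these estimates of arm 1 exceeds each of these estimates of every other arm by more than $\rho_e$. Lemma 10 gives
$$
\mathbb P[G^c]\le4K\big(N(e+1)+1\big)^2\exp(\lambda\rho_e-2n_e\underline D).
$$

If the incumbent last won in phase $s$, then $W_{i,c_e,s}-\rho_e\le R_i(e)\le W_{i,c_e,s}$. On $G$ there are two cases.

- If $c_e=1$, then $R_i(e)>S_k(e)$ for all $i$ and all $k\ne1$, so nobody bids.
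- If $c_e\ne1$, then $S_1(e)$ exceeds every $R_i(e)$ and every other $S_k(e)$. The agent holding arm 1 therefore bids it. Taking $s=e$ in the definition of $G$ shows that its clipped mean exceeds all others by more than $1/L_e$, so its level is strictly the highest.

In both cases $c_{e+1}=1$. Since $e\le n_e$, we conclude that $\mathbb P[c_{e+1}\ne1]\le\exp(-(2\underline D-o(1))n_e)$. The theorem follows from (3). ∎

### A.3 Proof of Theorem 2

By (2), $t_{e+1}/t_e\to\kappa$. By the end of step 1 of phase $e$, each scout has run for
$$
\sum_{s\le e}\lceil\varepsilon t_s\rceil\sim\frac{\varepsilon\,t_{e+1}}{\kappa-1}=\frac{t_{e+1}}{1+\varepsilon}
$$
slots. Fix $0\le r<E_1(\mu)$; if $E_1(\mu)=0$ there is nothing to prove. The scouts are independent, so for large $e$, all $N$ candidates are sub-optimal with probability at most $\exp(-Nrt_{e+1}/(1+\varepsilon))$.

Condition on the candidates and the incumbent. Step 2 produces $2N$ independent sums of $n=\lceil\varepsilon^2t_e/2\rceil$ rewards. Apply Lemma 10 with $u\in\{0,n\}$ and $\rho=n/L_e$. Except with probability $\exp(-(\underline D-o(1))\varepsilon^2t_e)$, every sum from arm 1 exceeds every sum from another arm and has a strictly higher level.

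Suppose neither failure occurs. If $c_e=1$, nobody bids. Otherwise some agent bids arm 1 and wins. Thus
$$
\mathbb P[c_{e+1}\ne1]\le\exp\Big(-\frac{Nr\,t_{e+1}}{1+\varepsilon}\Big)+\exp\big(-(\underline D-o(1))\varepsilon^2t_e\big).
$$
For $t$ in phase $e$, we have $t_e\ge(1-o(1))t/\kappa$ and $t_{e-1}\ge(1-o(1))t/\kappa^2$. Substituting into (3) and letting $r\uparrow E_1(\mu)$ proves the theorem. ∎

## Appendix B: Proofs of Theorem 3 and Proposition 4

### B.1 Intermediate Results

We use the following consequence of the Cauchy–Schwarz inequality. Suppose an event $F$ depends on at most $n$ adaptively chosen rewards whose laws differ under $\mathbb P$ and $\mathbb P'$. If each one-sample likelihood ratio has second moment at most $e^\delta$ under $\mathbb P$, then
$$
\mathbb P'[F]^2\le e^{\delta n}\,\mathbb P[F]. \tag{4}
$$
We can take $\delta\to0$ as the means under $\mathbb P'$ approach those under $\mathbb P$. For Gaussian rewards, $\delta$ is the square of the largest change in a mean.

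**Lemma 11.** *Let $\sigma\in\mathbb N\cup\{\infty\}$ be a stopping time of a single-agent algorithm. Suppose that $\mathbb P_x[\sigma=t]=O(e^{-rt})$ for a mean vector $x$ and some $r>0$.*

*(a) If $\mathbb P_x[\sigma=\infty]>0$ and $\max_k\mathrm{KL}(y_k,x_k)<r$, then $\mathbb P_y[\sigma=\infty]>0$.*

*(b) If $\mathbb P_x[\sigma=\infty]=0$, then $\mathbb P_y[\sigma=\infty]=0$ for all $y$ near $x$.*

*Proof.* (a) Choose $\rho$ with $\max_k\mathrm{KL}(y_k,x_k)<\rho<r$. Let $\mathbb Q$ be the law under which rewards have means $x$ up to slot $T$ and means $y$ afterwards. For $t>T$, let $\Lambda_t$ be the log-likelihood ratio of $\mathbb Q$ to $\mathbb P_x$ on the first $t$ slots.

Under $\mathbb Q$, each of the $t-T$ increments of $\Lambda_t$ has conditional mean at most $\max_k\mathrm{KL}(y_k,x_k)$. Each is conditionally sub-Gaussian, with a constant depending only on $x$ and $y$. Azuma's inequality gives $\mathbb Q[\Lambda_t>\rho t]\le e^{-ct}$, with $c>0$ independent of $T$. Hence
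$$
\mathbb Q[\sigma=t]\le e^{\rho t}\,\mathbb P_x[\sigma=t]+e^{-ct}.
$$
The sum of these bounds over $t>T$ tends to zero as $T\to\infty$. On the other hand,
$$
\mathbb Q[\sigma>T]=\mathbb P_x[\sigma>T]\ge\mathbb P_x[\sigma=\infty]>0 .
$$
So $\mathbb Q[\sigma=\infty]>0$ for some $T$. The reward laws of $\mathbb Q$ and $\mathbb P_y$ differ only in the first $T$ slots, so these measures are mutually absolutely continuous. This proves (a).

(b) Here $\mathbb P_x[\sigma>t]=O(e^{-rt})$. For $y$ near $x$, (4) holds with $\delta=r/2$, and so $\mathbb P_y[\sigma>t]\to0$. ∎

Next, consider a protocol without shared randomness. A *record* is an infinite table $h=(h^{(i)}_t)$ of arms. It *ends in $a$* if all but finitely many entries equal $a$.

Given $h$, run agent $i$ alone, supplying the other agents' recommendations from $h$. Let $\sigma_i$ be the first slot $t$ in which its recommendation differs from $h_t^{(i)}$, and let $q_i(x)=\mathbb P_x[\sigma_i=\infty]$.

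**Lemma 12.** *On any instance $\boldsymbol\mu$, the protocol produces the record $h$ with probability $\prod_iq_i(\mu^{(i)})$. If $\boldsymbol\mu\in\Theta_a^N$ and $h$ ends in $a$, then for all large $t$,*
$$
\mathbb P_{\mu^{(i)}}[\sigma_i=t]\ \prod_{l\ne i}q_l(\mu^{(l)})\ \le\ e_t(\boldsymbol\mu). \tag{5}
$$
*If $\boldsymbol\mu\in\Theta_a^N$ and $E(\boldsymbol\mu)>0$, some record ending in $a$ has positive probability.*

*Proof.* Give each agent the same reward tables and private randomness in its solo run as in the real run. The solo runs are independent. By induction on time, the real run agrees with them up to and including the recommendations of slot $\min_i\sigma_i$.

The real record is thus $h$ exactly when every $\sigma_i$ is infinite. If $\sigma_i=t$ and all other $\sigma_l$ are infinite, agent $i$ departs from $h$ in slot $t$. For large $t$ this is an error, which gives (5).

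Finally, if $E(\boldsymbol\mu)>0$, the record ends in $a$ almost surely by the Borel–Cantelli lemma. There are only countably many such records, so one of them has positive probability. ∎

We also need that, for $x\in\Theta_a$ and $b\ne a$,
$$
\inf_{y\in\Theta_b}\ \max_k\ \mathrm{KL}(y_k,x_k)\ \le\ \overline D(x_a,x_b). \tag{6}
$$
To see this, let $z$ attain the minimum defining $\overline D(x_a,x_b)$. Set $y_b=z+\eta$, and $y_k=\min\{x_k,z\}$ for $k\ne b$. Any lowered arm has $z<x_k\le x_a$, so $\mathrm{KL}(z,x_k)\le\mathrm{KL}(z,x_a)$. Now let $\eta\downarrow0$.

### B.2 Proof of Theorem 3

Choose $r$ with $\overline D(\mu_1,\mu_2)<r<E(\mu)$. By (6), there is $\nu\in\Theta_2$ with $\max_k\mathrm{KL}(\nu_k,\mu_k)<r$.

Since $\sum_te^{rt}e_t(\mu)<\infty$, the conditional error probability is $O(e^{-rt})$ for almost every value of the shared randomness. Fix such a value. Lemma 12 gives a record $h$ ending in arm 1 with $q_i(\mu)>0$ for all $i$. By (5), $\mathbb P_\mu[\sigma_i=t]=O(e^{-rt})$ for all $i$.

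Lemma 11(a) now gives $q_i(\nu)>0$ for every agent. So $h$ has positive probability under $\nu$, where arm 1 is sub-optimal. Since $\nu$ does not depend on the shared randomness, integrating over it finishes the proof. ∎

### B.3 Proof of Proposition 4

Put $\ell=\ln(16MN/\Delta^2)$ and $T=\lceil4\ell/(s\Delta^2)\rceil\le5\ell/(s\Delta^2)$. Let $\mathbb Q$ use the means $\mu$ up to slot $T$ and $\nu$ afterwards.

Let $\mathcal F$ be generated by the shared randomness and all recommendations up to slot $T$. Continue each agent alone after $T$, telling it that all others recommend arm 1. Let $\sigma_i>T$ be the first slot in which it recommends another arm. Each value of the record up to $T$ is a product event in the agents' private variables, so the $\sigma_i$ are conditionally independent given $\mathcal F$.

Let $G$ be the event that $\mathbb P_\mu[\text{all }\sigma_i=\infty\mid\mathcal F]\ge1/2$. Markov's inequality and the argument for (5) give
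$$
\mathbb Q[G^c]=\mathbb P_\mu[G^c]\le2\sum_{t>T}e_t(\mu),\qquad \mathbb P_\mu[G,\ \sigma_i=t]\le2e_t(\mu).
$$
After slot $T$, the last event involves only agent $i$'s rewards. So (4) and $s\ge2$ give
$$
\mathbb Q[G,\ \sigma_i=t]\le\sqrt{2e_t(\mu)e^{t\Delta^2}}\le\sqrt{2M}\,e^{-st\Delta^2/4}.
$$
Therefore
$$
\mathbb Q[\text{some }\sigma_i<\infty]\le4MN\sum_{t>T}e^{-st\Delta^2/4}\le\frac{8MN}{\Delta^2}e^{-sT\Delta^2/4}\le\frac12 .
$$
The laws $\mathbb Q$ and $\mathbb P_\nu$ differ in $NT$ rewards. By (4), $\mathbb P_\nu[\text{all }\sigma_i=\infty]\ge\frac14e^{-NT\Delta^2}\ge\frac14e^{-5N\ell/s}$. ∎

## Appendix C: Proof of Theorem 5

### C.1 Part (i)

First suppose there is no shared randomness. Fix an arm $a$ and any reference instance $\boldsymbol\xi\in\Theta_a^N$. Lemma 12 gives a record $h$ ending in $a$ with $q_l(\xi^{(l)})>0$ for every $l$. We keep this record fixed.

**Step 1: every $q_i$ is positive on all of $\Theta_a$.** Take $x\in\Theta_a$ and replace $\xi^{(i)}$ by $x$. The new instance lies in $\Theta_a^N$, so it has a positive exponent. By (5), $\mathbb P_x[\sigma_i=t]=O(e^{-rt})$ for some $r>0$.

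The two parts of Lemma 11 show that $\mathbf 1\{q_i>0\}$ is constant near $x$. It is thus locally constant on the connected set $\Theta_a$. Since it equals one at $\xi^{(i)}$, it equals one everywhere on $\Theta_a$.

**Step 2: for each $b\ne a$, some $q_i$ vanishes on all of $\Theta_b$.** Otherwise, choose $\nu^{(i)}\in\Theta_b$ with $q_i(\nu^{(i)})>0$ for each $i$. The instance $\boldsymbol\nu$ has common best arm $b$, yet it produces $h$ with positive probability. This contradicts consistency. Let $i(a,b)$ be an agent whose $q_i$ vanishes on $\Theta_b$.

**Step 3: this agent is a judge.** Write $i=i(a,b)$ and take any $\boldsymbol\mu\in\Theta_a^N$. Suppose that
$$
\overline D(\mu_a^{(i)},\mu_b^{(i)})<r<E(\boldsymbol\mu).
$$
By Step 1, all $q_l(\mu^{(l)})$ are positive. Hence (5) gives $\mathbb P_{\mu^{(i)}}[\sigma_i=t]=O(e^{-rt})$. By (6) and Lemma 11(a), $q_i(y)>0$ for some $y\in\Theta_b$. This contradicts Step 2, and (1) follows.

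**Shared randomness.** Let $E(\boldsymbol\mu\mid\omega)$ be the exponent when the shared randomness is fixed to $\omega$. As in Appendix B.2, for each $\boldsymbol\mu$ we have $E(\boldsymbol\mu\mid\omega)\ge E(\boldsymbol\mu)>0$ for almost every $\omega$. For these $\omega$, (4) shows that $E(\cdot\mid\omega)>0$ on a neighborhood of $\boldsymbol\mu$ that does not depend on $\omega$.

Countably many such neighborhoods cover all instances. So almost every $\omega$ gives an exponentially consistent protocol, and hence an assignment of judges. There are finitely many assignments, so one of them is valid on a set of $\omega$ that is not null. For each $\boldsymbol\mu$, this set contains an $\omega$ with $E(\boldsymbol\mu)\le E(\boldsymbol\mu\mid\omega)$. Thus (1) holds for that assignment. ∎

### C.2 Part (ii)

The judge of $\{a,b\}$ alternates between these two arms forever. Group the rounds into steps of $N^2$ rounds, and assign the arms to the steps cyclically. Everyone starts with the same incumbent.

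Consider a step assigned to $b$, with incumbent $c\ne b$. At its start, the judge of $\{b,c\}$ switches to $b$ if its empirical mean of $b$ exceeds that of $c$. Every agent that hears $b$ adopts it. All agents therefore agree at the end of each step.

Let $a$ be the best arm, and consider the step containing slot $t$ together with the previous $K$ steps. Suppose that, at the start of each of them, every judge of a pair containing $a$ ranks $a$ strictly higher. Then $a$ is the incumbent after its own step and is not challenged afterwards, so nobody errs in slot $t$.

By A.2, all these steps start at times $(1-o(1))t$. Lemma 10, applied to each judge's pair with $u=0$, and a union bound give
$$
e_t(\boldsymbol\mu)\le4(K+1)\sum_{b\ne a}\exp\Big(-(1-o(1))\,t\,\underline D\big(\mu_a^{(i(a,b))},\mu_b^{(i(a,b))}\big)\Big).
$$

For Gaussian rewards, part (i) bounds this protocol by (1) for some judges $i'(a,b)$. If $i'(a,b)\ne i(a,b)$, we could shrink the gap of arm $b$ for agent $i'(a,b)$ alone. This sends that upper bound to zero and leaves the lower bound unchanged, which is impossible. So $i'=i$, and equality holds. ∎

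## Appendix D: Proofs for Section 6

**Corollary 6.** One agent can simulate $N$ agents by using $N$ slots for each of theirs and repeating the first agent's latest recommendation. Its exponent is at least $E/N$. Together with Theorem 3, this gives the first claim. The second is Theorem 2 with $\varepsilon=1$. ∎

For the next two results we use a standard change of measure. Suppose that, along a sequence of times $t$, agent 1's recommendation depends on at most $(w+o(1))t$ Gaussian rewards. Suppose also that it is correct with probability tending to one under $\mu=(\frac12+\eta,\frac12,\dots,\frac12)$.

Along a subsequence, some fixed arm $k\ne1$ accounts in expectation for at most $(w+o(1))t/(K-1)$ of these rewards. Raise its mean to $\frac34+\eta$. This gives an instance $\nu$ with gap $\Delta_\nu=\frac14$. The data processing inequality yields
$$
-\ln\mathbb P_\nu[J_t^{(1)}=1]\ \le\ (1+o(1))\,\frac{wt}{2(K-1)}\,(1+4\eta)^2\Delta_\nu^2, \tag{7}
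$$
where $\eta>0$ is arbitrarily small.

**Corollary 7.** Theorem 1 and $\lceil K/N\rceil\le x+1$ give the lower bound. A protocol with a positive infimum is consistent, so Theorem 3 and (7) with $w=N$ give the upper bound. The last inequality holds because $8+4x\le3\max\{8,2x\}$. Theorems 1 and 3 also give $v(N,K)=1/8$ for $N\ge K$.

By simulation and the upper bound for one agent, $v(N,K)\le Nv(1,K)\le1/(2x)$. By Theorem 2,
$$
v(N,K)\ge\min\Big\{\frac{Nv(1,K)}{(1+\varepsilon)\kappa},\ \frac{\varepsilon^2}{8\kappa^2}\Big\}.
$$
For fixed $\varepsilon$, the first term is the smaller once $x$ is large. Letting $\varepsilon\downarrow0$ proves the limit. ∎

**Corollary 8.** The exponent is unchanged by the symmetries of the protocol. Apply (1) after moving agent $i$ to the position of the judge $i(a,b)$. ∎

**Proposition 9.** We may assume that the infimum is positive. With $o(\log t)$ rounds, $A_j/A_{j+1}\to0$ along a subsequence. At $t=A_{j+1}$, agent 1's recommendation depends on its own $t$ rewards and at most $NA_j=o(t)$ others. Apply (7) with $w=1$.

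With $o(t)$ rounds of uniform contacts, agents 1 and 2 contact only each other up to time $t$ with probability $e^{-o(t)}$, on every instance. Conditioning on this event multiplies error probabilities by at most $e^{o(t)}$, and leaves only $2t$ relevant rewards. Apply (7) with $w=2$ to the conditional laws. ∎
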